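\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{conv}[theo]{Convention}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RDF}{R_{\mathrm{DF}}}
\newcommand{\RTV}{R_{\mathrm{2V}}}

\begin{document}
\title{NP-hardness of computing the randomized complexity of an AND--OR tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized complexity $R(T)$ of an AND--OR tree $T$ is the least worst-case expected number of leaves that a zero-error algorithm reads to find the value of the root. Saks and Wigderson (1986) gave a recurrence for the corresponding equilibrium of directional algorithms. Ito and Suzuki (2024) proved that depth-first algorithms have the same equilibrium on every tree, so the depth-first equilibrium is computable in polynomial time on trees of bounded height. We show that computing $R(T)$ itself is NP-hard, even though every leaf has unit cost and even when the height is at most $10$. For every fixed $\kappa>0$, it is NP-hard to approximate $R(T)$ within additive error $n^{1-\kappa}$, where $n$ is the number of leaves. The same holds for expected cost under any fixed error probability below $1/2$. It also holds for zero-error algorithms that enter each subtree at most twice. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time zero-error procedure evaluates every AND--OR tree with at most $R(T)+n^{1-\kappa}$ expected queries.

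Keywords: AND--OR tree, read-once formula, randomized complexity, depth-first algorithm, NP-hardness.

MSC: Primary 68Q17, 68T20; Secondary 90B35, 91A05.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

An AND--OR tree represents a monotone read-once formula, or equivalently a finite win--lose game with perfect information. An algorithm knows the tree, reads the values of leaves one at a time, and must output the value of the root. A deterministic algorithm can always be forced to read all the leaves. Randomization often saves queries, and the saving depends on the shape of the tree. Saks and Wigderson \cite{SW86} began the study of this dependence.

\begin{conv}
The internal nodes of an AND--OR tree are AND or OR gates, each with at least two children. The leaves are distinct variables. A tree is given explicitly, and $n$ denotes its number of leaves. Unless a tree is called \emph{weighted}, reading a leaf costs $1$.
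\end{conv}

\begin{defi}
Let $T$ be an AND--OR tree.
\begin{enumerate}
\item \textbf{(Randomized algorithm)} A \emph{randomized algorithm} $A$ is a probability distribution on decision trees. We write $\cost(A,\omega)$ for its expected cost on an assignment $\omega$ to the leaves. It has \emph{error at most $\varepsilon$} if, on every assignment, its output is wrong with probability at most $\varepsilon$.

\item \textbf{($R$ and $R^{\varepsilon}$)} For $0\le\varepsilon<1/2$, put
\[
R^{\varepsilon}(T):=\min_{A}\max_{\omega}\cost(A,\omega),
\]
where $A$ has error at most $\varepsilon$. The \emph{randomized complexity} is $R(T):=R^{0}(T)$.

\item \textbf{(Pruning)} An algorithm \emph{prunes} if it never reads a leaf below a node whose value is already determined.

\item \textbf{($\RDF$)} A pruning algorithm is \emph{depth-first} if it never leaves a subtree before that subtree's value is determined. Restricting the minimum in $R(T)$ to these algorithms gives $\RDF(T)$.

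\item \textbf{($d$)} A depth-first algorithm is \emph{directional} if it draws an order of the children at each gate in advance, independently for different gates. The corresponding equilibrium is $d(T)$.

\item \textbf{($\RTV$)} A pruning algorithm is a \emph{two-visit algorithm} if, in every run and for every subtree, the queries to that subtree form at most two blocks of consecutive queries. The corresponding zero-error equilibrium is $\RTV(T)$.
\end{enumerate}
\end{defi}

An algorithm may output a random bit without any query, with probability $2\varepsilon$. Thus
\begin{equation}\label{eq:chain}
\frac{R^{\varepsilon}(T)}{1-2\varepsilon}\le R(T)\le \RTV(T)\le \RDF(T)\le d(T).
\end{equation}
Ito and Suzuki \cite{IS24} require all algorithms to prune. Their version of the randomized complexity lies between $R$ and $\RTV$, so our hardness result applies to it as well.

Saks and Wigderson gave a bottom-up recurrence for $d$ and a recursive lower bound for $R$. The two agree on weakly balanced trees; see \cite[Theorem 1.6]{IS24}. For instance, the complete alternating binary tree has $R(T)=\Theta(n^{0.7537\ldots})$. Santha \cite{Sa95} extended the lower bound to algorithms with error, for a class of trees that includes this one. For arbitrary shapes, Heiman and Wigderson \cite{HW91} proved a lower bound of $n^{0.51}$. Recently Ben Daniel \cite{BD26} obtained the optimal exponent $0.7537\ldots$. These general bounds do not determine $R(T)$ for a given $T$.

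Nor does the recurrence for $d$. Saks and Wigderson pointed out that $R(T)<d(T)$ can occur. Vereshchagin \cite{Ve98} gave an explicit example, and Amano \cite{Am11} constructed trees on which the ratio is $\Omega(n^{0.0101})$. Ito and Suzuki located this gap.

\begin{theo}[{\cite[Corollary 5.1]{IS24}}]\label{theo:IS}
For every AND--OR tree $T$, we have $\RDF(T)=d(T)$.
\end{theo}

The following is a routine consequence, proved in the Appendix.

\begin{prop}\label{prop:DF}
On trees of any fixed height, $\RDF(T)$ can be computed exactly in polynomial time.
\end{prop}

\subsection{Our goal: A computational separation}

Theorem~\ref{theo:IS} determines the depth-first equilibrium for every shape. It is natural to seek a similar description of $R$, perhaps a recurrence with more parameters that accounts for partly evaluated subtrees. We prove that no efficiently computable description exists unless $\mathrm{P}=\mathrm{NP}$.

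Throughout the paper, $q=10^4$. Deciding whether a graph is $q$-colorable is NP-complete \cite{GJ79}.

\begin{theo}[Main theorem]\label{theo:main}
Fix $0<\kappa<1$. Given a graph $G$, one can construct in polynomial time an AND--OR tree $T$ of height at most $10$ and a rational number $r$ with the following properties, where $n$ is the number of leaves of $T$.
\begin{enumerate}
\item If $G$ is $q$-colorable, then $\RTV(T)\le r$.
\item If $G$ is not $q$-colorable, then $R^{\varepsilon}(T)\ge(1-2\varepsilon)(r+n^{1-\kappa})$ for every $0\le\varepsilon<1/2$.
\end{enumerate}
\end{theo}

Thus, on trees of height at most $10$, the first three quantities in \eqref{eq:chain} are NP-hard to compute, while the last two are computable in polynomial time.

We know of no earlier hardness result for the randomized complexity of read-once formulas. Hardness of decision tree complexity is known for functions given by general circuits \cite{LM25}, where even deciding whether the function is constant is hard. Greiner, Hayward, Jankowska and Molloy \cite{GHJM06} study optimal evaluation of an AND--OR tree when leaf costs and independent leaf probabilities are supplied with the tree. In our problem only the shape is supplied.

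\subsection{Technical obstacles}

The order in which an algorithm evaluates the children of an AND gate resembles a schedule on a single machine. This suggests the following plan.
\begin{enumerate}
\item[(i)] Encode a graph as a set of jobs.
\item[(ii)] Represent each job by a subtree under one AND gate.
\item[(iii)] Show that an optimal algorithm must find a good schedule.
\end{enumerate}
There are three difficulties.
\begin{description}
\item[(Obstacle 1)] The algorithm is randomized. A mixture of bad schedules may be as useful to it as one good schedule.
\item[(Obstacle 2)] We cannot prescribe the distribution of assignments. The upper bound must hold for every assignment, and the lower bound must allow arbitrary interleaving of subtrees.
\item[(Obstacle 3)] All leaves have unit cost, so numerical data must be expressed by the shape.
\end{description}

\subsection{Ways to overcome difficulties}

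\textbf{Randomized schedules:}
In Section~\ref{sec:schedule}, we encode colorability by conditions on expected values. A job may be run in a special mode. It must use special modes sufficiently often, and each use is charged in proportion to the work that remains after the job. We give a reward function that is linear in these expected values. A schedule attains the largest possible reward only if it encodes a proper coloring. Linearity removes Obstacle 1.

\textbf{A subtree for each job:}
In Section~\ref{sec:tree}, we represent a job by a weighted tree with eight leaves. Its modes are different orders of reading these leaves. For the lower bound we use only polynomially many assignments. Each has one \emph{fault}, a leaf that makes the root false. It has at most one \emph{false alarm}, a leaf that looks like a fault but is cancelled higher in the tree. A nearly optimal algorithm must, with high probability, treat each job as a block, and it must nearly meet the scheduling conditions.

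\textbf{One expensive leaf:}
For the upper bound, we place a very expensive leaf beside the jobs. With small probability the algorithm examines jobs before this leaf. It adjusts that probability according to the false alarms it sees. These adjustments transfer expected cost between assignments until all of them meet the same bound. This deals with Obstacle 2.

All our numbers have polynomial magnitude, and the resulting gap is inverse polynomial. Hence weighted leaves can be replaced by ordinary trees of height $3$, which removes Obstacle 3.

We use several known ideas. Leaves with two costs, and the replacement of a gate by such a leaf, come from \cite{SW86}. That interrupting a subtree can save queries is the phenomenon of \cite{SW86,Ve98,Am11}. Identity \eqref{eq:smith} below is the one behind Smith's scheduling rule \cite{Sm56}. Our job lengths use Behrend's convexity device \cite{Be46}. Our modes are related to scheduling with controllable processing times, for which hardness results are known \cite{HW02}, although we do not use those results.

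\section{Definitions and Preliminaries}

\begin{defi}
A \emph{weighted tree} is an AND--OR tree in which each leaf $\ell$ has two positive rational costs $c_0(\ell)$ and $c_1(\ell)$. Reading $\ell$ costs $c_i(\ell)$ when its value is $i$. A \emph{$0$-assignment} is an assignment that gives the root value $0$.
\end{defi}

A leaf is \emph{sensitive} for $\omega$ if flipping it changes the value of the root. Runs on two assignments agree until a leaf on which they differ is read. Hence an algorithm with error at most $\varepsilon$ reads each sensitive leaf with probability at least $1-2\varepsilon$.

For any weights $x_\ell$ on a finite set and any linear order $\prec$ on that set,
\begin{equation}\label{eq:smith}
\sum_{\ell}x_\ell\sum_{\ell'\prec\ell}x_{\ell'}=\sum_{\{\ell,\ell'\}}x_\ell x_{\ell'}.
\end{equation}
The right-hand sum is over unordered pairs of distinct elements, so it does not depend on $\prec$.

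The next lemma removes weights. Its proof, by the method of \cite{SW86}, is in the Appendix.

\begin{lemm}\label{lemm:unit}
Let $F$ be a weighted tree with $L$ leaves. Suppose that all costs are at least $15$ and all ratios $c_0(\ell)/c_1(\ell)$ lie in $[5/9,9/5]$. Put $c(\ell)=\max\{c_0(\ell),c_1(\ell)\}$. One can replace each leaf $\ell$ by a unit-cost tree of height $3$, with between $c(\ell)$ and $3c(\ell)$ leaves, so that the resulting tree $F'$ has the following properties.
\begin{enumerate}
\item Every zero-error two-visit algorithm $A$ on $F$ yields a zero-error two-visit algorithm $A'$ on $F'$ such that
\[
\cost(A',\omega')\le\cost(A,\omega)+10L
\]
whenever $\omega'$ induces the assignment $\omega$ on $F$.
\item For each assignment $\omega$ to $F$, there is a distribution $\mu_\omega$ on the assignments inducing $\omega$. Every algorithm $A'$ on $F'$ with error at most $\varepsilon$ yields an algorithm $A$ on $F$ with error at most $\varepsilon$ such that, for all $\omega$,
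\[
\cost(A,\omega)\le\E_{\omega'\sim\mu_\omega}\cost(A',\omega').
\]
\end{enumerate}
Constructing $F'$ and sampling $\mu_\omega$ take time polynomial in the descriptions of $F$ and $F'$ (expected time, for sampling).
\end{lemm}

Constants in $O(\cdot)$ are absolute. We assume that the graph $G$ has sufficiently many vertices, adding isolated vertices if necessary.

\section{Randomized schedules}\label{sec:schedule}

In this section, we translate colorability into conditions on a distribution of schedules. Let the vertices of $G$ be $1,\dots,m$, and put
\[
K=q^4m^2+1,\qquad D=2K^5.
\]

\subsection{Jobs, windows and bundles}

There are $2m$ consecutive \emph{windows} $[D_{t-1},D_t]$, with $D_0=0$. Windows $1,\dots,m$ are \emph{near} and have length $3D$. Windows $m+1,\dots,2m$ are \emph{far} and have length $2D$. For each window $t$ and color $g\in\{1,\dots,q\}$, we form a set of jobs called the \emph{bundle} $(t,g)$.

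\begin{defi}
There are two kinds of jobs.
\begin{enumerate}
\item \textbf{(Links)} Let $u,v$ be vertices and $g,g'$ colors. Suppose that either $u=v$ and $g\ne g'$, or $uv$ is an edge and $g=g'$. We create a job of length
\[
K^4+gK^3+g^2K^2+g'K+(g')^2
\]
and put it in both bundles $(u,g)$ and $(m+v,g')$. Its near window is $u$ and its far window is $m+v$.

\item \textbf{(Markers)} Each bundle $(t,g)$ receives one further job of its own. Its length makes the total length of the bundle equal to that of window $t$. If $t$ is near, the marker's two windows are $t$ and $m+1$. If $t$ is far, they are $1$ and $t$.
\end{enumerate}
\end{defi}

There are at most $q^2m^2$ links. Adding their lengths in base $K$ produces no carries, and the total is less than $D/2$. Thus markers of near bundles have lengths in $(5D/2,3D]$, and markers of far bundles have lengths in $(3D/2,2D]$.

Let $N$ be the number of jobs, $p_j$ the length of job $j$, and $P=\sum_jp_j$. The lengths are integers, $P$ is bounded by a polynomial in $m$, and
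\begin{equation}\label{eq:sizes}
p_j\ge K^4,\qquad 2qm\le N,\qquad 8N+1\le P,\qquad D_{2m}\le P.
\end{equation}

\begin{lemm}\label{lemm:pack}
Suppose that disjoint sets of jobs fill all the windows exactly, and each job used is placed in one of its two windows. Then $G$ is $q$-colorable.
\end{lemm}

\begin{proof}
By the ranges of the lengths, each near window contains exactly one marker, and it is a marker of a near bundle. The analogous statement holds for far windows. Hence window $t$ contains the marker of one of its own bundles $(t,g)$.

The links in this window have the same total length as the links of $(t,g)$. For each of them, let $g_j$ be its color on the side of window $t$. Comparing digits in base $K$, the two sets of links have the same cardinality, the same sum of these colors, and the same sum of their squares. Therefore $\sum_j(g_j-g)^2=0$ over the links in the window. The window thus contains exactly the bundle $(t,g)$.

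The chosen bundles are disjoint. By the definition of links, windows $u$ and $m+u$ choose the same color, and adjacent vertices choose different colors.
\end{proof}

\subsection{Conditions on expected values}

Put $\gamma_{2m}=1/10$ and $\gamma_m=1/100$. Put $\gamma_t=1/(qm)$ for all other $t$. If job $j$ has near window $t$ and far window $t'$, define
\[
M_{j,1}=\{t',\dots,2m\},\qquad M_{j,2}=\{t,\dots,t'-1\},\qquad
u_{j,k}=p_j\sum_{s\in M_{j,k}}\gamma_s.
\]
Then
\begin{equation}\label{eq:u}
0.1\le u_{j,1}/p_j\le0.1001,\qquad 0.01\le u_{j,2}/p_j\le0.0102.
\end{equation}

\begin{defi}
A \emph{schedule} consists of a linear order of the jobs and two bits $\chi_{j,1},\chi_{j,2}$ for each job. The order may also contain one \emph{idle job} of positive integer length, which has no bits. Let $r_j$ be the total length of everything after $j$. Job $j$ \emph{occupies} the interval $I_j=[r_j,r_j+p_j]$, so positions are measured from the end of the schedule. Its \emph{delay} is
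\[
\delta_j=\chi_{j,1}u_{j,1}+\chi_{j,2}u_{j,2}.
\]
\end{defi}

For each bundle $(t,g)$ containing $j$, the corresponding \emph{ideal placement} of $j$ centers $I_j$ in window $t$. Its bits are $(1,0)$ if $t$ is far and $(1,1)$ if $t$ is near. Define the targets
\[
\pi_{j,k}=\frac1q\sum\chi_{j,k},\qquad
\bar\delta_j=\frac1q\sum\delta_j,\qquad
\rho_j=\frac1q\sum\delta_jr_j,
\]
where each sum is over the one or two ideal placements of $j$. These numbers can be computed without knowing a coloring. They satisfy
\begin{equation}\label{eq:targets}
0\le\pi_{j,2}\le\pi_{j,1}\le\frac2q,\qquad
\bar\delta_j=\sum_k\pi_{j,k}u_{j,k}\le\frac{p_j}{4q},\qquad
0\le\rho_j\le P\bar\delta_j.
\end{equation}

\begin{lemm}\label{lemm:schedule}
\hspace{1em}
\begin{enumerate}
\item If $G$ is $q$-colorable, there is a distribution on schedules without an idle job such that $\chi_{j,2}\le\chi_{j,1}$ always holds and, for all $j,k$,
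\[
\E\chi_{j,k}=\pi_{j,k},\qquad \E[\delta_jr_j]=\rho_j.
\]
\item Suppose that a distribution on schedules satisfies, for all $j$,
\begin{equation}\label{eq:approx}
\begin{aligned}
\E\delta_j&\ge\bar\delta_j-P^{-4},\\
u_{j,1}\E\chi_{j,1}&\ge u_{j,1}\pi_{j,1}-P^{-4},\\
\E[\delta_jr_j]&\le\rho_j+P^{-4}.
\end{aligned}
\end{equation}
Then $G$ is $q$-colorable.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) Apply a uniformly random permutation of the colors to a proper coloring. In the two windows of each vertex, place the bundles of its color. These bundles are disjoint. Order the jobs in each window uniformly at random, and give them the bits of their ideal placements there. Put all other jobs at the start of the schedule, with bits $(0,0)$.

Each bundle is chosen with probability $1/q$. Given that it is chosen, the expected midpoint of each of its jobs is the center of the window, by reversal symmetry. The assertion follows.

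(2) For a schedule, let $M_j$ be the union of the sets $M_{j,k}$ with $\chi_{j,k}=1$. Define
\[
\Phi=\sum_j\sum_{t\in M_j}\gamma_t\int_{I_j}(D_t-s)\,ds,
\qquad
\Phi^*=\sum_t\gamma_t\frac{D_t^2}{2}.
\]
Let $E_t$ be the union of the intervals $I_j$ with $t\in M_j$. Then
\begin{equation}\label{eq:deficit}
\Phi^*-\Phi=\sum_t\gamma_t\int_{E_t\triangle[0,D_t]}|D_t-s|\,ds.
\end{equation}
All endpoints are integers. Hence this difference is either $0$ or at least $1/(2qm)\ge1/P$.

We next estimate $\E\Phi$. Let $\lambda_{j,k}$ be the $\gamma$-weighted average of $D_t-p_j/2$ over $t\in M_{j,k}$. Since $p_j\le3D=D_1$, we have $0\le\lambda_{j,2}\le\lambda_{j,1}\le P$. The contribution of job $j$ to $\Phi$ is
\begin{equation}\label{eq:linear}
\sum_k\chi_{j,k}u_{j,k}(\lambda_{j,k}-r_j)
=\lambda_{j,2}\delta_j+(\lambda_{j,1}-\lambda_{j,2})u_{j,1}\chi_{j,1}-\delta_jr_j.
\end{equation}
Substitute $\bar\delta_j,\pi_{j,1},\rho_j$ for $\delta_j,\chi_{j,1},\delta_jr_j$ on the right, and sum over $j$. By the definition of the targets, the result is
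\[
\frac1q\sum_{(t,g)}\ \sum_{j\in(t,g)}p_j\sum_{t'\ge t}\gamma_{t'}
\left(D_{t'}-\frac{D_{t-1}+D_t}{2}\right).
\]
Each bundle $(t,g)$ has total length $D_t-D_{t-1}$. Thus this expression equals
\[
\sum_t\sum_{t'\ge t}\gamma_{t'}\int_{D_{t-1}}^{D_t}(D_{t'}-s)\,ds=\Phi^*.
\]
By \eqref{eq:approx} and \eqref{eq:linear},
\[
\E\Phi\ge\Phi^*-N(P+1)P^{-4}>\Phi^*-1/P.
\]
So some schedule has $\Phi=\Phi^*$. By \eqref{eq:deficit}, it has $E_t=[0,D_t]$ for every $t$. In particular, all the windows are covered by non-idle jobs. A job meeting the interior of window $t$ has $M_j=\{t,\dots,2m\}$. It therefore lies entirely in that window, and $t$ is one of its two windows. Lemma~\ref{lemm:pack} applies.
\end{proof}

\section{From schedules to AND--OR trees}\label{sec:tree}

In this section, we construct a weighted tree $F$ and a number $R^*$. The optimal cost on the $0$-assignments of $F$ will be at most $R^*+P^{-35}$ if $G$ is $q$-colorable, and at least $R^*+P^{-34}$ otherwise. We then remove the weights.

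\subsection{Construction of the weighted tree}

Number the jobs $1,\dots,N$ and put
\begin{equation}\label{eq:param}
b=P^8,\qquad \Lambda=P^{23},\qquad R^*=\Lambda-b,\qquad Q=\sum_{i\le j}p_ip_j.
\end{equation}
Define $F=H\wedge J_1\wedge\dots\wedge J_N$. Here $H$ is a leaf with
\[
c_1(H)=\Lambda,\qquad c_0(H)=R^*-\frac{bP+Q}{\Lambda}.
\]
We omit the subscript $j$ when discussing one job. Its subtree is
\begin{equation}\label{eq:job}
J=Y\vee\Bigl(V\wedge\bigl(Z\vee(W\wedge(U_1\vee B_1)\wedge(U_2\vee B_2))\bigr)\Bigr).
\end{equation}
Put
\[
z=\frac{p}{10^4},\qquad w=\frac p5,\qquad v=p-w-u_1-u_2,\qquad e=\frac{\rho}{b}.
\]
By \eqref{eq:targets}, $0\le e\le\bar\delta\le z/4$. The costs are given in Table~\ref{table:cost}.

\begin{table}[ht]
\centering
\caption{Costs of the leaves of one job}\label{table:cost}
\begin{tabular}{|c|c|c|}
\hline
leaf & $c_0$ & $c_1$\\
\hline
$V$ & $p-z$ & $v$\\
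$W$ & $w+u_1+u_2-\bar\delta-3z$ & $w$\\
$U_1$ & $0.6u_1$ & $u_1$\\
$U_2$ & $0.6u_2$ & $u_2$\\
\hline
$Y$ & $z$ & $z$\\
$Z$ & $2z$ & $3z+\bar\delta-e$\\
$B_1$ & $0.4u_1+u_2+\pi_1w-3z$ & $0.3u_1$\\
$B_2$ & $0.4u_2+\pi_2w-3z$ & $0.3u_2$\\
\hline
\end{tabular}
\end{table}

By \eqref{eq:sizes}--\eqref{eq:targets}, all costs in $F$ are at least $15$, and all ratios $c_0/c_1$ lie in $[5/9,9/5]$. Reading every leaf of a job costs at most $2p$.

The \emph{main leaves} are $H$ and the leaves $V,W,U_1,U_2$ of all jobs. The others are \emph{side leaves}. The \emph{weight} of a main leaf is $x_\ell=c_1(\ell)$. We write $x(\Gamma)$ for the total weight of a set $\Gamma$. The main leaves of a job have total weight $p$, and all main leaves together have weight $X=\Lambda+P$.

For a main leaf $\ell$, its \emph{certificate} consists of $\ell$ and the side leaves that are children of OR gates above $\ell$. If all of these have value $0$, then $F$ has value $0$. Let $f_\ell$ be the sum of their costs $c_0$. Within a job, put
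\begin{equation}\label{eq:sbar}
\begin{aligned}
\bar s_V&=0, & \bar s_{U_1}&=v+(1-\pi_1)w,\\
\bar s_W&=v+\bar\delta, & \bar s_{U_2}&=v+u_1+(1-\pi_2)w.
\end{aligned}
\end{equation}
The table gives
\begin{equation}\label{eq:equal}
\bar s_\ell+f_\ell=p\qquad(\ell=V,W,U_1,U_2).
\end{equation}

A job has three \emph{modes}, which order its main leaves as follows:
\[
\begin{array}{c|c}
(\chi_1,\chi_2)&\text{order}\\ \hline
(0,0)&V,W,U_1,U_2\\
(1,0)&V,U_1,W,U_2\\
(1,1)&V,U_1,U_2,W
\end{array}
\]
If the mode is random with $\E\chi_k=\pi_k$, then $\bar s_\ell$ is the expected weight preceding $\ell$ within the job.

\begin{lemm}\label{lemm:flat}
For any order of the main leaves, let $S_\ell$ be the total weight preceding $\ell$. Then
\begin{equation}\label{eq:flat}
\sum_\ell x_\ell(S_\ell+f_\ell)
=\sum_{\{\ell,\ell'\}}x_\ell x_{\ell'}+\sum_\ell x_\ell f_\ell
=XR^*.
\end{equation}
\end{lemm}

\begin{proof}
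The first equality is \eqref{eq:smith}. To find the common value, put $H$ first and then the jobs in numerical order, each in a random mode with $\E\chi_k=\pi_k$. By \eqref{eq:equal}, a main leaf $\ell$ of job $j$ has $\E S_\ell+f_\ell=\Lambda+\sum_{i\le j}p_i$. The common value is therefore
\[
\Lambda c_0(H)+\Lambda P+Q=\Lambda R^*+P(\Lambda-b)=XR^*.\qedhere
\]
\end{proof}

\subsection{An algorithm from a coloring}

We first describe how to evaluate a job. An \emph{inspection} reads $Z$ and, if $Z=0$, reads $Y$. If it finds a $1$, evaluation of the job ends with value $1$. An inspection that has already been made is not repeated.

\begin{defi}\label{defi:local}
To evaluate a job in a given mode, first read $V$. If $V=0$, read $Y$ and return its value. Otherwise, read the other main leaves in the order of the mode, reacting to zeros as follows.
\begin{itemize}
\item If $W=0$, make an inspection. If it finds no $1$, return $0$.
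\item If $U_k=0$, make an inspection. If it finds no $1$, read $B_k$. Return $0$ if $B_k=0$, and continue otherwise.
\end{itemize}
If the end of the order is reached, return $1$.
\end{defi}

This procedure is correct and prunes. Its only departure from depth-first evaluation is an inspection between $U_k$ and $B_k$, and this happens at most once. Hence it is a two-visit algorithm.

For an assignment to the job, let $o=1$ if $V=1$ and $W=0$, and let $o=0$ otherwise. Evaluation in mode $(0,0)$ reveals $o$.

\begin{lemm}\label{lemm:local}
Fix any assignment to a job.
\begin{enumerate}
\item If the job has value $1$, its cost in any mode is at most $p+o(\delta-e)$, where $\delta=\chi_1u_1+\chi_2u_2$.
\item If the job has value $0$ and the mode is random with $\E\chi_k=\pi_k$, its expected cost is at most $p$.
\end{enumerate}
\end{lemm}

\begin{proof}
If $V=0$, the cost is $p$ in both cases. Assume $V=1$.

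(1) An inspection costs at most $c_1(Z)$, which lies in $[3z,4z]$. If $B_k$ is read, then $Y=Z=U_k=0$, so $B_k=1$ because the job has value $1$. Thus reading $U_k$ and reacting to it costs at most
\[
\max\{u_k,\ 0.9u_k+4z\}=u_k.
\]
If $W=1$, the total is at most $v+w+u_1+u_2=p$. If $W=0$, it is at most
\[
v+\delta+c_0(W)+c_1(Z)=p+\delta-e.
\]

(2) Now $Y=Z=0$, and at least one of $W$, $U_1\vee B_1$, $U_2\vee B_2$ is false. Let $\ell$ be the main leaf of the first false one in the order of the mode. Let $s_\ell$ be the weight preceding $\ell$ in that order. Apart from the inspection, each earlier true child costs at most the weight of its main leaf. Hence the cost is at most
\[
s_\ell+f_\ell=p+s_\ell-\bar s_\ell.
\]
If $W=1$, then $\ell$ does not depend on the mode, and we take expectations. Suppose $W=0$. If $\ell=U_k$, then $\chi_k=1$, so $s_\ell-\bar s_\ell\le0\le s_W-\bar s_W$. In every mode the cost is therefore at most $p+s_W-\bar s_W$, which has expectation $p$.
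\end{proof}

\begin{prop}\label{prop:yes}
If $G$ is $q$-colorable, some zero-error two-visit algorithm has cost at most $R^*+P^{-35}$ on every $0$-assignment of $F$.
\end{prop}

\begin{proof}
Take the random schedule of Lemma~\ref{lemm:schedule}(1), and write $j\prec i$ when $j$ precedes $i$ in it. For a fixed assignment, put
\[
C_i=p_i+\E\sum_{j\prec i}(p_j+o_j\delta_j).
\]
We have $0\le C_i\le2P$, and $C_i$ depends on the assignment only through the bits $o_j$ with $j\ne i$. By \eqref{eq:smith},
\begin{equation}\label{eq:C}
\sum_ip_iC_i=Q+\sum_jo_j\E[\delta_jr_j]=Q+\sum_jo_j\rho_j.
\end{equation}

Put $\nu=b/((N-1)\Lambda)$ and $\zeta=P^{-13}$. The algorithm chooses one of the following branches. It stops as soon as $H$ or a job is found to be false.
\begin{itemize}
\item \emph{Ordinary branch}, with probability $1-N\nu$. Read $H$. Then evaluate the jobs in the order and modes of the random schedule.
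\item \emph{Rare branch $i$}, with probability $\nu$ for each $i$. Evaluate all jobs other than $i$ in mode $(0,0)$. This reveals $C_i$. With probability $(C_i+\zeta)/(\nu\Lambda)$, evaluate job $i$ and then $H$. Otherwise evaluate $H$ and then job $i$. In either case use mode $(0,0)$.
\end{itemize}
The probabilities are valid, since $N\nu\le2b/\Lambda<1$ and $\nu\Lambda\ge P^7$. Each job is entered at most once, so this is a two-visit algorithm.

If all jobs other than $i$ are true, job $i$ is evaluated before $H$ is read with probability
\begin{equation}\label{eq:before}
(N-1)\nu+\frac{C_i+\zeta}{\Lambda}=\frac{b+C_i+\zeta}{\Lambda}.
\end{equation}
Reading $H$ costs at most $\Lambda$, and reading all jobs costs at most $2P$.

Case 1: At least two jobs are false. No rare branch reads $H$. The cost is at most
\[
(1-N\nu)\Lambda+2P=R^*-\nu\Lambda+2P\le R^*.
\]

Case 2: Exactly one job, $i$, is false. By \eqref{eq:before}, the expected cost of $H$ is at most $\Lambda-b-C_i-\zeta$. By Lemma~\ref{lemm:local}, jobs in the ordinary branch contribute at most $C_i$. Jobs in the rare branches contribute at most $2PN\nu\le4P^{-14}\le\zeta$. The total is at most $R^*$.

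Case 3: All jobs are true and $H=0$. Only jobs evaluated before $H$ contribute, and their mode is $(0,0)$. By Lemma~\ref{lemm:local}(1), \eqref{eq:C}, \eqref{eq:before} and $be_i=\rho_i$, the cost is at most
\begin{align*}
&c_0(H)+\frac1\Lambda\sum_i(b+C_i+\zeta)(p_i-o_ie_i)\\
&\qquad\le c_0(H)+\frac1\Lambda\Bigl(bP+\zeta P+\sum_ip_iC_i-\sum_io_i\rho_i\Bigr)\\
&\qquad=R^*+\frac{\zeta P}{\Lambda}=R^*+P^{-35}.\qedhere
\end{align*}
\end{proof}

\subsection{A coloring from a zero-error algorithm}

Let $\omega^*$ give value $1$ to every main leaf and $0$ to every side leaf. The root has value $1$, and every main leaf is sensitive. Let $\omega^\ell$ be obtained by flipping the main leaf $\ell$.

\begin{defi}
Each job has two \emph{false alarms} $\theta=(a,y)$. Each comes with a set $\Gamma$ of main leaves and a number $e_\theta$:
\[
\begin{array}{c|c|c}
(a,y)&\Gamma&e_\theta\\ \hline
(V,Y)&\{V,W,U_1,U_2\}&0\\
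(W,Z)&\{W,U_1,U_2\}&e
\end{array}
\]
Let $\omega^\theta$ be obtained from $\omega^*$ by flipping $a$ and $y$. For a main leaf $\ell\notin\Gamma$, let $\omega^{\theta,\ell}$ be obtained by also flipping $\ell$. The assignments $\omega^\ell$ and $\omega^{\theta,\ell}$ are the \emph{test assignments with fault $\ell$}.
\end{defi}

On $\omega^\theta$ the root has value $1$, and every main leaf outside $\Gamma$ is sensitive. A test assignment with fault $\ell$ is a $0$-assignment whose sensitive leaves are exactly the certificate of $\ell$. Table~\ref{table:cost} gives, for both false alarms,
\begin{equation}\label{eq:alarmcost}
c_0(a)+c_1(y)=x(\Gamma)-e_\theta.
\end{equation}

\begin{prop}\label{prop:no}
Suppose that a zero-error algorithm $A$ satisfies
\begin{equation}\label{eq:hyp}
x_\ell\bigl(\cost(A,\omega)-R^*\bigr)\le P^{-8}
\end{equation}
for every main leaf $\ell$ and every test assignment $\omega$ with fault $\ell$. Then $G$ is $q$-colorable.
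\end{prop}

\begin{proof}
Put $\eta=P^{-7}$. Draw a decision tree $\alpha$ from $A$. On $\omega^*$ it reads all main leaves, in some order $\prec$. Let $S_\ell$ be the weight preceding $\ell$. We extract a schedule from this order in four steps. Recall that there are at most $P$ main leaves and that all weights are at least $1$.

\medskip\noindent
\textbf{Step 1: The expected positions.}
On $\omega^\ell$, the tree $\alpha$ reads all main leaves preceding $\ell$, and it reads the certificate of $\ell$. Let $\beta_\ell\ge0$ be the cost of all other leaves it reads. Thus
\[
\cost(\alpha,\omega^\ell)=S_\ell+f_\ell+\beta_\ell.
\]
Put $\beta=\sum_\ell x_\ell\beta_\ell$ and $\Delta_\ell=\E S_\ell+f_\ell-R^*$. Lemma~\ref{lemm:flat} gives $\sum_\ell x_\ell\Delta_\ell=0$, and \eqref{eq:hyp} gives $x_\ell(\Delta_\ell+\E\beta_\ell)\le P^{-8}$. It follows that
\begin{equation}\label{eq:means}
\E\beta\le\eta,\qquad
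\Bigl|\sum_{\ell\in\Sigma}x_\ell\Delta_\ell\Bigr|\le\eta
\quad\text{for every set $\Sigma$ of main leaves.}
\end{equation}
In particular, $|\Delta_\ell|\le\eta$.

\medskip\noindent
\textbf{Step 2: The effect of a false alarm.}
Fix $\theta=(a,y)$ and its set $\Gamma$. In this step, $\ell$ ranges over main leaves outside $\Gamma$. Write $\Gamma_{\prec\ell}$ and $\Gamma_{\succ\ell}$ for the members of $\Gamma$ before and after $\ell$, and similarly with $a$ in place of $\ell$. Define
\[
r_\theta=\sum_{\ell\succ a}x_\ell,\qquad
L_\theta=\sum_{\ell\succ a}x_\ell\bigl(x(\Gamma_{\prec a})+x(\Gamma_{\succ\ell})\bigr).
\]

\smallskip\noindent
\textbf{Claim.} We have
\begin{equation}\label{eq:alarm}
\E L_\theta\le e_\theta\E r_\theta+O(\eta).
\end{equation}

\noindent
(Proof of Claim.)
In the run on $\omega^\theta$, let $S'_\ell$ be the weight of the main leaves outside $\Gamma$ read before $\ell$. Let $T_\ell$ be the cost of the leaves of $\Gamma\cup\{y\}$ read before $\ell$ in that run. The runs on $\omega^\theta$ and $\omega^{\theta,\ell}$ agree until $\ell$ is read, so
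\begin{equation}\label{eq:three}
\cost(\alpha,\omega^{\theta,\ell})\ge S'_\ell+T_\ell+f_\ell.
\end{equation}
The three terms count disjoint sets of leaves. Applying \eqref{eq:smith} to the leaves outside $\Gamma$ gives
\begin{equation}\label{eq:outside}
\sum_\ell x_\ell S'_\ell=\sum_\ell x_\ell\bigl(S_\ell-x(\Gamma_{\prec\ell})\bigr).
\end{equation}

Put
\[
\widehat T_\ell=
\begin{cases}
x(\Gamma_{\prec\ell})&\text{if }\ell\prec a,\\
x(\Gamma_{\prec a})+c_0(a)+c_1(y)&\text{if }\ell\succ a.
\end{cases}
\]
Call $\ell$ \emph{exceptional} if one of the following holds:
\begin{enumerate}
\item[(a)] $y$ is read before $\ell$ on $\omega^*$;
\item[(b)] $\ell\succ a$, and $\ell$ is read on $\omega^a$.
\end{enumerate}
We show that $T_\ell\ge\widehat T_\ell$ when $\ell$ is not exceptional. If $\ell\prec a$, the runs on $\omega^*$ and $\omega^\theta$ agree until $\ell$ is read, and equality holds. If $\ell\succ a$, the runs on $\omega^*$, $\omega^a$ and $\omega^\theta$ agree until $a$ is read. The last two continue to agree until $y$ is read, which must happen because $y$ is sensitive for $\omega^a$. Since (b) fails, $\ell$ has not been read by then. Hence $T_\ell\ge\widehat T_\ell$.

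In case (a), we have $\beta_\ell\ge c_0(y)$, because $y$ is not in the certificate of $\ell$. The leaves in case (b) have total weight at most $\beta_a$. So the exceptional leaves have total weight at most $\beta/c_0(y)+\beta/x_a$. Since $c_0(y),x_a\ge10^{-4}p$ and $\widehat T_\ell\le2p$, we obtain
\begin{equation}\label{eq:exception}
\sum_\ell x_\ell T_\ell\ge\sum_\ell x_\ell\widehat T_\ell-4\cdot10^4\beta.
\end{equation}

By \eqref{eq:alarmcost}, the difference $\widehat T_\ell-x(\Gamma_{\prec\ell})$ is $0$ for $\ell\prec a$, and is $x(\Gamma_{\prec a})+x(\Gamma_{\succ\ell})-e_\theta$ for $\ell\succ a$. Combining this with \eqref{eq:three}--\eqref{eq:exception} yields
\[
\sum_\ell x_\ell\cost(\alpha,\omega^{\theta,\ell})
\ge\sum_\ell x_\ell(S_\ell+f_\ell)+L_\theta-e_\theta r_\theta-4\cdot10^4\beta.
\]
Subtract $R^*\sum_\ell x_\ell$ and take expectations. Now \eqref{eq:hyp} and \eqref{eq:means} give \eqref{eq:alarm}. (End of the proof of Claim.)

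\medskip\noindent
\textbf{Step 3: Each job is read as a block.}
Fix a job and write $L=L_{(V,Y)}$. By the Claim, $\E L=O(\eta)$. For $\ell\in\{W,U_1,U_2\}$, let $s_\ell$ be $v$ plus the weight of those members of $\{W,U_1,U_2\}$ that precede $\ell$.

If $V\prec\ell$, the main leaves from outside the job lying between $V$ and $\ell$ have total weight at most $L$. Thus $S_\ell-S_V\le s_\ell+L$. If $\ell\prec V$, then $S_\ell-S_V<0\le s_\ell-v$. In both cases,
\[
s_\ell\ge S_\ell-S_V-L+v\,\mathbf 1[\ell\prec V].
\]
By \eqref{eq:equal} and \eqref{eq:means}, $\E[S_\ell-S_V]=f_V-f_\ell+O(\eta)=\bar s_\ell+O(\eta)$. Therefore
\begin{equation}\label{eq:onesided}
\E s_\ell-\bar s_\ell\ge v\Pr[\ell\prec V]-O(\eta).
\end{equation}
On the other hand, \eqref{eq:smith} applied to these three leaves gives
\[
\sum_{\ell\in\{W,U_1,U_2\}}x_\ell(\E s_\ell-\bar s_\ell)=0.
\]
Their weights are within a factor $20$ of each other. Together with \eqref{eq:onesided}, this implies
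\begin{equation}\label{eq:twosided}
\Pr[\ell\prec V]=O(\eta),\qquad \E s_\ell=\bar s_\ell+O(\eta).
\end{equation}

If $V$ is the first main leaf of the job but its four main leaves are not consecutive in $\prec$, then $L\ge1$. This has probability $O(\eta)$. Call $\prec$ \emph{regular} if the main leaves of every job are consecutive and begin with $V$. We have shown that $\prec$ is regular except with probability $O(N\eta)$.

\medskip\noindent
\textbf{Step 4: The schedule.}
For each job, let $\chi_k=\mathbf 1[U_k\prec W]$ and $\delta=\chi_1u_1+\chi_2u_2$. Then $s_W=v+\delta$ and $s_{U_1}\ge v+(1-\chi_1)w$. By \eqref{eq:sbar}, \eqref{eq:twosided} and $u_1\le w$,
\begin{equation}\label{eq:bits}
\E\delta\ge\bar\delta-O(\eta),\qquad
u_1\E\chi_1\ge u_1\pi_1-O(\eta).
\end{equation}
For $\theta=(W,Z)$, we have $L_\theta\ge\delta r_\theta$. Also
\[
\E r_\theta\le X-\E S_W\le X-R^*+f_W+\eta\le b+3P.
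\]
Since $e=\rho/b$ and $\rho\le P^2$, the Claim gives
\begin{equation}\label{eq:budget}
\E[\delta r_\theta]\le\rho+O(P^{-5}).
\end{equation}

When $\prec$ is regular, it orders the jobs and $H$. Regard $H$ as an idle job of length $\Lambda$, and use the bits just defined. In this schedule, $r_j=r_\theta$ for the alarm $\theta=(W,Z)$ of job $j$. When $\prec$ is not regular, use any schedule with all bits $0$.

This last replacement preserves \eqref{eq:budget}. It reduces the left-hand sides of \eqref{eq:bits} by at most $O(PN\eta)=O(P^{-5})$. Since $P$ is sufficiently large, \eqref{eq:approx} holds. By Lemma~\ref{lemm:schedule}(2), $G$ is $q$-colorable.
\end{proof}

\subsection{Algorithms with error}

\begin{prop}\label{prop:error}
Suppose that $G$ is not $q$-colorable, and let $0\le\varepsilon<1/2$. Every algorithm on $F$ with error at most $\varepsilon$ has cost greater than $(1-2\varepsilon)(R^*+P^{-34})$ on some test assignment.
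\end{prop}

\begin{proof}
Put $\phi=1-2\varepsilon$. Suppose that $A$ has error at most $\varepsilon$ and cost at most $\phi(R^*+P^{-34})$ on all test assignments. The probability that $A$ makes at least one query does not depend on the assignment. Write it as $\phi+\psi$, where $\psi\ge0$. We first show that $\psi$ is small.

If at least one of two main leaves is read on $\omega^*$, the first one read is also read when the other is flipped. Counting these queries, the certificates, and the side leaves read on $\omega^H$, we get
\begin{align*}
\sum_\ell x_\ell\cost(A,\omega^\ell)\ge{}&
\sum_{\{\ell,\ell'\}}x_\ell x_{\ell'}\Pr[\text{$\ell$ or $\ell'$ is read on $\omega^*$}]\\
&+\phi\sum_\ell x_\ell f_\ell
+\Lambda\Pr[\text{a side leaf is read on $\omega^H$}].
\end{align*}
Each probability in the first sum is at least $\phi$. Subtract $\phi XR^*$ using \eqref{eq:flat}, and retain only the pairs containing $H$. Since $X\le2\Lambda$, this gives
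\begin{multline*}
\sum_{\ell\ne H}\bigl(\Pr[\text{$H$ or $\ell$ is read on $\omega^*$}]-\phi\bigr)\\
+\Pr[\text{a side leaf is read on $\omega^H$}]\le2\phi P^{-34}.
\end{multline*}
The first query of a decision tree is made on every assignment. Also, $H$ is read on $\omega^*$ with probability at least $\phi$. A union bound therefore shows that the left-hand side is at least $\psi$. Hence $\psi\le2\phi P^{-34}$.

Define a zero-error algorithm $A'$ as follows. Run $A$ conditioned on making a query, ignore its output, and read further leaves if needed until the root is determined.

Fix a test assignment. For each sensitive leaf, the probability that $A$ makes a query but misses that leaf is at most $\psi$. There are at most four sensitive leaves, and together they determine the root.

If the fault is $H$, then $H$ is the only sensitive leaf, and reading all leaves costs at most $R^*+2P$. Thus the cost of $A'$ is at most
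\[
\frac{\phi(R^*+P^{-34})+\psi(R^*+2P)}{\phi+\psi}\le R^*+O(P^{-33}).
\]
For any other fault, it is at most
\[
\frac{\phi(R^*+P^{-34})+4\psi(\Lambda+2P)}{\phi}\le R^*+O(P^{-11}).
\]
We have $x_H=P^{23}$, and $x_\ell\le P$ for $\ell\ne H$. So in both cases $A'$ satisfies \eqref{eq:hyp}. This contradicts Proposition~\ref{prop:no}.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Multiply all costs of $F$ by $M=P^{\lceil59/\kappa\rceil}$, and apply Lemma~\ref{lemm:unit}. The tree $F$ has height $6$, so the resulting tree $F'$ has height at most $9$. Let $n'$ be its number of leaves. With new leaves $y_1,\dots,y_{n'}$, define
\[
T=F'\vee y_1\vee\dots\vee y_{n'},\qquad r=M(R^*+2P^{-35})+n'.
\]
The height of $T$ is at most $10$. Its number of leaves $n=2n'$ satisfies
\[
M\le n\le6M(\Lambda+2P)\le MP^{24}.
\]
For fixed $\kappa$, the construction takes polynomial time. Since $n^\kappa\ge P^{59}$,
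\begin{equation}\label{eq:gap}
MP^{-35}\ge nP^{-59}\ge n^{1-\kappa}.
\end{equation}

(1) Suppose that $G$ is $q$-colorable. The tree $F$ has $8N+1\le P$ leaves. By Proposition~\ref{prop:yes} and Lemma~\ref{lemm:unit}(1), a two-visit algorithm has cost at most
\[
M(R^*+P^{-35})+10P\le M(R^*+2P^{-35})
\]
on the $0$-assignments of $F'$. Run it first. If $F'$ is false, read the leaves $y_i$ until the root is determined. The cost is at most $r$ when $F'$ is false, and at most $n'\le r$ when $F'$ is true.

(2) Suppose that $G$ is not $q$-colorable, and let $A$ be an algorithm on $T$ with error at most $\varepsilon$. Fixing all $y_i$ to $0$ gives an algorithm on $F'$. By Lemma~\ref{lemm:unit}(2) and Proposition~\ref{prop:error}, there is a test assignment $\omega$ such that, under $\mu_\omega$, the expected number of queries to $F'$ is at least
\[
(1-2\varepsilon)M(R^*+P^{-34}).
\]
On these assignments every $y_i$ is sensitive, so the new leaves contribute at least $(1-2\varepsilon)n'$. By \eqref{eq:gap}, the total is at least
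\[
(1-2\varepsilon)(r+MP^{-35})\ge(1-2\varepsilon)(r+n^{1-\kappa}).\qedhere
\]
\end{proof}

\section{Concluding remarks}

Apply Theorem~\ref{theo:main} with $\kappa/2$ in place of $\kappa$. Together with \eqref{eq:chain} and Proposition~\ref{prop:DF}, it gives the following.

\begin{coro}
Fix $0<\kappa<1$ and $0\le\varepsilon<1/2$. On AND--OR trees of height at most $10$:
\begin{enumerate}
\item $\RDF$ and $d$ are computable in polynomial time.
\item Each of $R$, $R^\varepsilon$ and $\RTV$ is NP-hard to approximate within additive error $n^{1-\kappa}$. In particular, none has a fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{coro}

The quantities $R$ and $R^\varepsilon$ depend only on the Boolean function. By regrouping gates, their hardness also holds for alternating trees of height at most $10$, and for binary trees of height $O(\log n)$.

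A procedure might conceivably evaluate trees optimally without computing their complexity. The next corollary addresses this possibility.

\begin{coro}
Fix $0<\kappa<1$. Suppose that a randomized polynomial-time procedure, given a tree $T$ of height at most $10$ and query access to an assignment, always outputs the value of the root. Suppose also that it makes at most $R(T)+n^{1-\kappa}$ expected queries on every assignment. Then $\mathrm{NP}=\mathrm{RP}$.
\end{coro}

\begin{proof}
Apply the reduction with $\kappa/2$. There are polynomially many test assignments $\omega$, and each $\mu_\omega$ can be sampled efficiently. Extend the samples by $y_i=0$ for all $i$.

If $G$ is $q$-colorable, the procedure has mean cost at most $r+n^{1-\kappa}$ on all these distributions. Otherwise, by the proof of Theorem~\ref{theo:main}(2), its mean cost on one of them is at least $r+n^{1-\kappa/2}$. Polynomially many trials distinguish the two cases. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
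\end{proof}

The theorem also limits lower-bound methods, even those allowed to guess a restriction of the tree or the parameters of a hard distribution.

\begin{coro}
Unless $\mathrm{NP}=\mathrm{coNP}$, no sound proof system with polynomial-time verification has polynomial-length proofs of all true inequalities $R(T)>r$. This holds even for trees of height at most $10$.
\end{coro}

\begin{proof}
By Theorem~\ref{theo:main}, such proofs would certify that a graph is not $q$-colorable.
\end{proof}

We have not optimized the height or the degrees of the polynomials. Our relative gap tends to zero with $n$, so the theorem does not exclude approximation within every fixed factor greater than $1$. We leave open whether such an approximation is possible in polynomial time, on trees of bounded or arbitrary height, and whether exact computation of $R$ is hard for a class beyond NP.

\section{Appendix}

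\subsection{Proof of Lemma~\ref{lemm:unit}}

We first prove the form of the Saks--Wigderson shrinking argument that we need. Consider an AND gate on two leaves $x,y$, with costs $(x_0,x_1)$ and $(y_0,y_1)$. Assume that it is \emph{balanced}, meaning
\begin{equation}\label{eq:balance}
x_0\le x_1+y_0,\qquad y_0\le y_1+x_0.
\end{equation}
We compare it with a single leaf whose costs are
\begin{equation}\label{eq:psi}
d_0=\frac{x_0x_1+y_0y_1+x_1y_1}{x_1+y_1},\qquad d_1=x_1+y_1.
\end{equation}
Condition \eqref{eq:balance} implies
\[
\max\{x_0,y_0\}\le d_0\le\min\{x_0+y_1,\ y_0+x_1\}.
\]

\medskip\noindent
\textbf{Claim 1.} The gate can be evaluated depth-first at expected cost at most $d_i$ whenever its value is $i$.

\smallskip\noindent
Proof of Claim 1: Read $x$ first with probability $(x_0+y_1-y_0)/d_1$, and $y$ first otherwise. On $(0,1)$ and $(1,0)$ the expected cost is $d_0$. On $(0,0)$ it is at most $\max\{x_0,y_0\}$. On $(1,1)$ it is $d_1$. \hfill Q.E.D.\ (Claim 1)

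\medskip\noindent
\textbf{Claim 2.} Choose $x$ with probability $\lambda=x_1/d_1$, and $y$ otherwise. Give the chosen leaf the value of the single leaf, and give the other leaf value $1$. Any algorithm on a tree containing the gate can be simulated in this way, with no increase in expected cost.

\smallskip\noindent
Proof of Claim 2: The simulation reads the single leaf when the algorithm reads the chosen leaf. Costs outside the gate are unchanged. Fix a decision tree and all values outside the gate, and consider the run with $x=y=1$.

If this run reads neither leaf, there is nothing to prove. If it reads only $x$, the simulation reads the single leaf with probability $\lambda$. The algorithm pays $x_1=\lambda d_1$ inside the gate when the value is $1$. When the value is $0$, it pays on average at least
\[
\lambda x_0+(1-\lambda)x_1=\lambda(x_0+y_1)\ge\lambda d_0.
\]
If the run reads $x$ and later $y$, the simulation always reads the single leaf. The algorithm pays $d_1$ when the value is $1$. When the value is $0$, it pays on average at least
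\[
\lambda x_0+(1-\lambda)(x_1+y_0)=d_0.
\]
The other cases are symmetric. \hfill Q.E.D.\ (Claim 2)

\medskip
The dual claims hold for OR gates. Say that a unit-cost tree \emph{realizes} $(d_0,d_1)$ if, after its gates are grouped into binary gates, successive balanced replacements turn it into a leaf with these costs. By the two claims, it suffices to realize, for each leaf of $F$, a pair with
\[
c_i\le d_i\le c_i+10\qquad(i=0,1).
\]
The choices in Claim 2 then define $\mu_\omega$. By duality, assume $5/9\le c_0/c_1\le1$.

By induction using \eqref{eq:psi}, an AND of $k$ leaves realizes $(s,k)$, where $s=(k+1)/2$. An OR of two such trees realizes $(2s,k+s/2)$. An OR of three realizes
\[
(3s,k+s)=(h+1,h),\qquad h=(3k+1)/2.
\]
Each of these replacements is balanced. Take the AND of this last tree with $l\ge1$ further leaves. The pairs $(h+1,h)$ and $((l+1)/2,l)$ satisfy \eqref{eq:balance}. The resulting tree has height $3$ and realizes
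\[
d_1=h+l,\qquad d_0=\frac{d_1}2+\frac{h^2}{2d_1}+\frac{h+l/2}{d_1}.
\]

Put $t_i=c_i+5$ and $h^*=\sqrt{t_1(2t_0-t_1)}$. Then $t_1/3\le h^*\le t_1$. Choose $k$ so that $h\in(h^*-5/2,h^*-1]$, and put $l=\lceil t_1-h\rceil$. We get $t_1\le d_1<t_1+1$. Since $t_0=t_1/2+(h^*)^2/(2t_1)$, we also get $|d_0-t_0|\le5$, as required. Finally, the number of leaves is $3k+l=2h-1+l$, which lies between $c_1$ and $3c_1$. \qed

\subsection{Proof of Proposition~\ref{prop:DF}}

Let $d_i(T)$ be the directional equilibrium restricted to assignments with root value $i$. By \cite[Lemma 3.1 and Corollary 5.1]{IS24} and their proofs, $\RDF(T)=\max\{d_0(T),d_1(T)\}$. Moreover, an optimal directional algorithm may use, on each subtree, an algorithm that attains both $d_0$ and $d_1$ there.

Suppose that $T=T_1\wedge\dots\wedge T_k$. The OR case is dual. Then $d_1(T)=\sum_id_1(T_i)$, and
\[
d_0(T)=\min_{\pi}\max_i\Bigl(d_0(T_i)+\sum_j\Pr\nolimits_\pi[j\prec i]\,d_1(T_j)\Bigr),
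\]
where $\pi$ ranges over distributions on orders of the children. Assignments with several false children need not be considered: keeping only the false child with the largest $d_0$ does not decrease the worst-case cost.

The dual linear program maximizes $t$ over probability vectors $(\lambda_i)$, subject to
\[
t\le\sum_i\lambda_i\Bigl(d_0(T_i)+\sum_{j\prec i}d_1(T_j)\Bigr)
\quad\text{for every order }\prec.
\]
By Smith's rule \cite{Sm56}, the right-hand side is minimized by sorting in decreasing order of $\lambda_i/d_1(T_i)$. This is a polynomial-time separation procedure, so the ellipsoid method \cite{GLS81} computes the exact value in polynomial time. The lengths of the numbers grow at most polynomially at each level, and the number of levels is fixed. \qed

\end{document}
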